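# A Short Proof of the Limit Theorem for Entropy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Entropy learning estimates a dynamic treatment regime by a backward sequence of weighted logistic regressions. Inference for it rests on a theorem of Jiang, Song, Li and Zeng, which gives a concentration inequality, a normal tail approximation, a bound on wrong decisions and a central limit theorem. The difficulty is that the weights at each stage depend on rules fitted to the same sample. In this paper, we show that with high probability only $O(\log n)$ of the $n$ weights can be affected, and that they belong to a set of patients defined without reference to the estimators. A deterministic convexity argument then gives a linear expansion at every stage, from which all four conclusions follow. The only probability inequalities needed are those of Markov, Hoeffding and Berry–Esseen. The tail approximation is misprinted in the original statement, and we prove its corrected form uniformly in the threshold.

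*Key words and phrases:* Convexity, dynamic treatment regime, entropy learning, margin condition.

## 1. Introduction

A treatment rule learned from a clinical trial is of more use when its uncertainty can be reported. Outcome weighted learning (Zhao et al., 2012, 2015) obtains such rules by weighted classification. In a multi-stage trial it can be run backwards, keeping at each stage the patients whose later treatments agree with the rules already fitted. This selection is discontinuous in the fitted parameters and can make inference non-regular (Laber et al., 2014).

Jiang et al. (2019) combined the backward scheme with the logistic loss under the name entropy learning, and their Theorem 1 justifies normal inference under a margin condition. Their proof, as outlined in their Remark 2, treats the objective function at each earlier stage as a sum of weakly dependent terms. It establishes a Bernstein-type inequality and a large deviation approximation for the estimator, uses both to control the estimated indicators in the weights, and then derives the limit law. Our comparison is with that outline, as we have not seen their supplementary file. We know of no other proof of the multi-stage theorem. The later work of Bennett and Kallus (2020) concerns efficiency for a single stage.

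In this paper, we give a proof in which no sum of dependent variables needs a probabilistic analysis. Call a patient *borderline* if he or she lies within a fixed multiple of $\sqrt{\log n/n}$ of a true decision boundary. The number of borderline patients is binomial, and is $O(\log n)$ with high probability. If the later rules are accurate, only these patients can receive wrong weights. Whatever weights they receive, the gradient of the objective changes by $O(\log n/n)$, which is the size of the usual Taylor remainder. The induction over stages is therefore deterministic and carries a single inequality, with the same constant at every stage. The normal approximation is applied afterwards, and no large deviation expansion is used.

The ingredients have earlier sources. Trapping a convex minimizer in a small ball around its linear approximation is the method of Hjort and Pollard (2011, Lemma 2). Kuchibhotla (2018) develops the deterministic treatment of smooth M-estimators. That an accurate plug-in rule errs only near the boundary is the usual way to exploit a margin condition (Audibert and Tsybakov, 2007; Qian and Murphy, 2011). For list-based regimes, Zhang et al. (2018) bound the fraction of sample points on which nearby rules disagree by empirical process methods. Our contribution is to see that one binomial count removes the dependence between stages, accurately enough for every rate in the theorem.

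Section 2 recalls the estimator, Section 3 states the results, and Section 4 discusses the margin condition. Complete proofs are in the Supplementary Materials at the end of the paper.

## 2. Method

### 2.1 The entropy loss

For a treatment $a\in\{-1,1\}$ and a score $y\in\mathbb R$, let
$$
h(a,y)=\log(1+e^y)-\tfrac12(a+1)y=\log(1+e^{-ay}).
$$
Its first two derivatives in $y$ are
$$
h'(a,y)=\frac{e^y}{1+e^y}-\frac{a+1}{2}\neq0,\qquad h''(a,y)=\frac{e^y}{(1+e^y)^2}>0 .
$$
Thus $h$ is convex in $y$. Its first three derivatives are bounded.

### 2.2 Learning linear rules by backward recursion

We observe independent copies $Z_1,\dots,Z_n$ of a trajectory $Z=(\mathbf X_t,A_t,R_t)_{t=1}^T$, with covariates $\mathbf X_t\in\mathbb R^{p_t}$, treatments $A_t\in\{-1,1\}$ and rewards $R_t>0$. The numbers $T$ and $p_t$ are fixed, and a second subscript $i$ refers to patient $i$. The history at stage $t$ is $\mathbf S_t=(\mathbf X_1,A_1,\dots,A_{t-1},\mathbf X_t)$, and the probabilities $\pi(a,\mathbf S_t)=P(A_t=a\mid\mathbf S_t)$ are known. Put
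$$
\mathbf X_t^*=(1,\mathbf X_t^\top)^\top,\qquad
\ell_t(\beta)=h(A_t,\mathbf X_t^{*\top}\beta),\qquad
\omega_t=\frac{\sum_{j=t}^TR_j}{\prod_{j=t}^T\pi(A_j,\mathbf S_j)}.
$$

The population quantities are defined for $t=T,\dots,1$ by
$$
w_t=\omega_t\prod_{j>t}\mathbb 1\{A_j=d_j^*(\mathbf S_j)\},\qquad
\beta_t^0=\arg\min_\beta\mathbb E\{w_t\ell_t(\beta)\},\qquad
d_t^*(\mathbf S_t)=\operatorname{sgn}(\mathbf X_t^{*\top}\beta_t^0).
\tag{2.1}
$$
An empty product is $1$, and $\operatorname{sgn}(0)=-1$. As in Jiang et al. (2019), the existence of $\beta_t^0$ is part of the setting.

The estimator $\hat\beta_t$ minimizes
$$
\hat L_t(\beta)=\frac1n\sum_{i=1}^n\hat w_{ti}\ell_{ti}(\beta),\qquad
\hat w_{ti}=\omega_{ti}\prod_{j>t}\mathbb 1\{A_{ji}=\hat d_j(\mathbf S_{ji})\},
\tag{2.2}
$$
and $\hat d_t(\mathbf S_t)=\operatorname{sgn}(\mathbf X_t^{*\top}\hat\beta_t)$. Any measurable choice of minimizer is allowed, and we set $\hat\beta_t=0$ if there is none.

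When the linear specification is correct, the $d_t^*$ are the optimal rules. Indeed, let $a_\pm=\mathbb E[w_t\mathbb 1\{A_t=\pm1\}\mid\mathbf X_t]$. A minimizer $y$ of the conditional risk $a_+h(1,y)+a_-h(-1,y)$ satisfies $a_+=e^ya_-$, so its sign selects the larger of $a_+$ and $a_-$. If $\mathbf X_t^{*\top}\beta_t^0$ is such a minimizer, then $d_t^*$ maximizes $\mathbb E[w_t\mathbb 1\{A_t=d(\mathbf X_t)\}]$ over all rules $d$. This is the backward recursion defining the optimal regime. The results below use only (2.1), so they also cover misspecification.

## 3. Asymptotic Theory for Linear Rules

Write $\|\cdot\|$ for the Euclidean or operator norm and $\Phi$ for the standard normal distribution function. Let
$$
\epsilon_n=\sqrt{\frac{\log n}{n}},\qquad
\mathbf I_t=\mathbb E\{w_t\nabla^2\ell_t(\beta_t^0)\},\qquad
\mathbf\Gamma_t=\mathbb E\{w_t^2\,\nabla\ell_t(\beta_t^0)\nabla\ell_t(\beta_t^0)^\top\}.
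$$
These matrices are the $\mathbf I_t(\beta_t^0)$ and $\mathbf\Gamma_t$ of Jiang et al. (2019).

### 3.1 Parameter estimation

We assume the following for $t=1,\dots,T$.

**(A1)** $\mathbf I_t$ is positive definite.

**(A2)** $R_t$ and $\mathbf X_t$ are bounded.

**(A3)** $Y_t=\mathbf X_t^{*\top}\beta_t^0$ satisfies $P(|Y_t|\le y)=o(y^2)$ as $y\downarrow0$.

**(A4)** $\pi(1,\mathbf S_t)$ is bounded away from $0$ and $1$.

**Remark 1.** Each condition is implied by the one with the same label in Jiang et al. (2019). In particular, they assume that $Y_t$ has a density $g_t(y)=o(|y|)$ near zero, and integration gives (A3). We do not need the second parts of their (A3) and (A4).

Since neither $h'$ nor $h''$ vanishes, $v^\top\mathbf\Gamma_tv=0$ and $v^\top\mathbf I_tv=0$ are both equivalent to $w_t\mathbf X_t^{*\top}v=0$ almost surely. Hence $\mathbf\Sigma_t=\mathbf I_t^{-1}\mathbf\Gamma_t\mathbf I_t^{-1}$ is positive definite.

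**Theorem 1.** *Assume (A1)–(A4) and fix $t$. For every $\kappa>0$ there is a constant $C$ such that*
$$
P\big(|\hat\beta_t-\beta_t^0|_\infty>C\epsilon_n\big)=O(n^{-\kappa}).
\tag{3.1}
$$
*In particular, this probability is $o(\log n/n)$ for large enough $C$.*

*Let $\mathbf X_t^*$ belong either to an independent new patient or to a given patient in the sample. Put $W_t^2=\mathbf X_t^{*\top}\mathbf\Sigma_t\mathbf X_t^*$ and $\Delta_t=\sqrt n\,\mathbf X_t^{*\top}(\beta_t^0-\hat\beta_t)/W_t$. Then, uniformly in $x\ge0$ and in $\mathbf X_t^*$,*
$$
\begin{aligned}
P(\Delta_t>x\mid\mathbf X_t^*)&=\Phi(-x)+O(\log n/\sqrt n),\\
P(|\Delta_t|>x\mid\mathbf X_t^*)&=2\Phi(-x)+O(\log n/\sqrt n).
\end{aligned}
\tag{3.2}
$$
*Uniformly in $i$,*
$$
\mathbb E\left|\prod_{j=t}^T\mathbb 1\{A_{ji}=\hat d_j(\mathbf S_{ji})\}-\prod_{j=t}^T\mathbb 1\{A_{ji}=d_j^*(\mathbf S_{ji})\}\right|=o\Big(\frac{\log n}{n}\Big).
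\tag{3.3}
$$
*Finally,*
$$
\sqrt n\,\mathbf I_t(\hat\beta_t-\beta_t^0)\xrightarrow{d}N(\mathbf 0,\mathbf\Gamma_t).
\tag{3.4}
$$

**Remark 2.** Jiang et al. (2019) state (3.2) as
$$
P(|\Delta_t|>x\mid\mathbf X_t^*)=\{1+O(x^3/\sqrt n)\}\Phi(-x)+O(\log n/\sqrt n),\qquad 1<x=o(\sqrt n),
$$
with $W_t^2=\operatorname{Var}\{\mathbf X_t^{*\top}(\beta_t^0-\hat\beta_t)\}$. Two corrections are needed.

First, a two-sided event is paired with a one-sided normal tail. Section S4 shows that this is false for every choice of $W_t$. We prove both possible repairs, without the term $O(x^3/\sqrt n)$ and for all $x\ge0$.

Second, the variance lacks a factor $n$. It also needs an interpretation, because (2.2) can fail to have a minimizer with positive probability. We use the asymptotic variance. Section S4 shows that $n$ times the finite-sample variance works equally well if estimates of norm greater than $n$ are set to zero in computing it.

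Theorem 1 follows from one expansion. Define
$$
\xi_{ti}=-\mathbf I_t^{-1}w_{ti}\nabla\ell_{ti}(\beta_t^0),\qquad \bar\xi_t=\frac1n\sum_{i=1}^n\xi_{ti}.
$$
The $\xi_{ti}$ involve only the true weights, so they are i.i.d. in $i$. They are bounded, have mean zero by the first-order condition in (2.1), and have covariance $\mathbf\Sigma_t$.

**Proposition 1.** *Assume (A1)–(A4) and let $\kappa>0$. There is a constant $C$ such that, for all large $n$, the following holds on an event $\mathcal E_n$ determined by the sample, with $P(\mathcal E_n^c\mid Z_1)\le Cn^{-\kappa}$. For every $t$, the function $\hat L_t$ has a minimizer, and*
$$
\|\hat\beta_t-\beta_t^0\|\le C\epsilon_n,\qquad
\|\hat\beta_t-\beta_t^0-\bar\xi_t\|\le C\epsilon_n^2 .
\tag{3.5}
$$

The conditioning on $Z_1$ serves only to cover a patient from the sample in (3.2).

### 3.2 Estimating the value function

The value of the rules $d_t^*,\dots,d_T^*$ and its estimator are
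$$
V_t=\mathbb E[w_t\mathbb 1\{A_t=d_t^*(\mathbf S_t)\}],\qquad
\hat V_t=\frac1n\sum_{i=1}^n\hat w_{ti}\mathbb 1\{A_{ti}=\hat d_t(\mathbf S_{ti})\}.
$$
We also recover the second theorem of Jiang et al. (2019).

**Theorem 2.** *Under (A1)–(A4), $\sqrt n(\hat V_t-V_t)\xrightarrow{d}N(0,\Sigma_{V_t})$, where $\Sigma_{V_t}=\operatorname{Var}[w_t\mathbb 1\{A_t=d_t^*(\mathbf S_t)\}]$.*

## 4. Discussion

The margin condition enters Proposition 1 only through the number of borderline patients. Suppose that (A3) is weakened to $P(|Y_t|\le y)=O(y^\alpha)$ with $1<\alpha\le2$. Step 2 below then bounds this number by $O(n\epsilon_n^\alpha)$, and Step 3 goes through with $\epsilon_n^\alpha$ in place of $\epsilon_n^2$. The remainder in (3.5) and the bound in (3.3) become $O(\epsilon_n^\alpha)=o(n^{-1/2})$. Thus (3.1), (3.4) and Theorem 2 remain valid.

The argument stops at $\alpha=1$, which includes a continuous density that is positive at the boundary. There our bound on the effect of the borderline patients is no longer negligible.

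## Supplementary Materials

Besides Markov's inequality and the central limit theorem, we use two classical facts about i.i.d. variables $U_1,\dots,U_m$ with mean zero.

* **Hoeffding (1963).** If $|U_i|\le b$, then $P(|\sum_iU_i|>s)\le2\exp\{-s^2/(2mb^2)\}$ for $s>0$.
* **Berry–Esseen** (Feller, 1971, Section XVI.5). If $\mathbb EU_1^2=1$, then $\sup_x|P(m^{-1/2}\sum_iU_i\le x)-\Phi(x)|\le3\,\mathbb E|U_1|^3/\sqrt m$.

By (A2), (A4) and Section 2.1, there is a constant $B$ that bounds $\|\mathbf X_t^*\|$, $\omega_t$, $\sup_\beta\omega_t\|\nabla\ell_t(\beta)\|$ and the Lipschitz constant of $\beta\mapsto\omega_t\nabla^2\ell_t(\beta)$, for all $t$. A score can change sign only if it moves by at least its absolute value, so
$$
\hat d_t(\mathbf S_{ti})\ne d_t^*(\mathbf S_{ti})\quad\Longrightarrow\quad|Y_{ti}|\le B\|\hat\beta_t-\beta_t^0\|.
\tag{S.1}
$$

### S1. Proof of Proposition 1

Write $\epsilon=\epsilon_n$. Let $L_t(\beta)=n^{-1}\sum_iw_{ti}\ell_{ti}(\beta)$ be the objective with the true weights, so that $\nabla L_t(\beta_t^0)=-\mathbf I_t\bar\xi_t$.

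**Step 1: two averages.** Each entry of $\bar\xi_t$ and of $\nabla^2L_t(\beta_t^0)-\mathbf I_t$ is an average of bounded, centered i.i.d. variables. Patient 1 contributes $O(1/n)$. Apply Hoeffding's inequality to the other patients with $s=b\sqrt{2\kappa n\log n}$, and take a union bound over entries and stages. This gives a constant $K$ such that
$$
\|\bar\xi_t\|\le K\epsilon,\qquad\|\nabla^2L_t(\beta_t^0)-\mathbf I_t\|\le K\epsilon\qquad\text{for all }t,
\tag{S.2}
$$
except with probability $O(n^{-\kappa})$ given $Z_1$.

**Step 2: one count.** Call patient $i$ *borderline* if $\min_t|Y_{ti}|\le2BK\epsilon$, and let $N$ be the number of such patients. Being borderline depends on $Z_i$ alone, and by (A3) it has probability $q=o(\log n/n)$. For large $n$, therefore,
$$
\mathbb E(e^N\mid Z_1)\le e\{1+(e-1)q\}^{n-1}\le e^{1+2nq}\le n .
$$
By Markov's inequality,
$$
N\le(\kappa+1)\log n,
\tag{S.3}
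$$
except with probability at most $n^{-\kappa}$ given $Z_1$.

Let $\mathcal E_n$ be the event that (S.2) and (S.3) hold, and fix a sample in $\mathcal E_n$. The rest of the proof is deterministic.

**Step 3: backward induction.** We show that $\|\hat\beta_t-\beta_t^0\|\le2K\epsilon$ for $t=T,\dots,1$. Suppose that this holds at all stages after $t$, which is vacuous for $t=T$.

By (S.1), $\hat w_{ti}=w_{ti}$ unless patient $i$ is borderline. In every case $|\hat w_{ti}-w_{ti}|\le\omega_{ti}$. Hence
$$
\sup_\beta\|\nabla\hat L_t(\beta)-\nabla L_t(\beta)\|\le BN/n\le B(\kappa+1)\epsilon^2 .
$$
For $\|u\|\le2K\epsilon$, Taylor's formula and (S.2) give
$$
\|\nabla L_t(\beta_t^0+u)-\mathbf I_t(u-\bar\xi_t)\|\le K\epsilon\|u\|+\tfrac12B\|u\|^2\le2K^2(1+B)\epsilon^2 .
$$
Adding these bounds, with $D=B(\kappa+1)+2K^2(1+B)$, we obtain
$$
\|\nabla\hat L_t(\beta_t^0+u)-\mathbf I_t(u-\bar\xi_t)\|\le D\epsilon^2\qquad\text{whenever }\|u\|\le2K\epsilon .
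\tag{S.4}
$$

Let $\lambda>0$ be the smallest eigenvalue among $\mathbf I_1,\dots,\mathbf I_T$, and put $r=2D\epsilon^2/\lambda$. Take $n$ so large that $r\le K\epsilon$. This requirement involves neither the sample nor $t$.

Let $\theta=\beta_t^0+\bar\xi_t$. If $\|v\|=r$, then (S.4) applies to $u=\bar\xi_t+v$ and gives
$$
v^\top\nabla\hat L_t(\theta+v)\ge\lambda r^2-D\epsilon^2r>0 .
$$
The weights are nonnegative, so $\hat L_t$ is convex. Thus, for $s>1$,
$$
\hat L_t(\theta+sv)\ge\hat L_t(\theta+v)+(s-1)\,v^\top\nabla\hat L_t(\theta+v)>\hat L_t(\theta+v).
$$
Every point outside the closed ball with center $\theta$ and radius $r$ therefore has a larger value than some point of that ball. It follows that $\hat L_t$ attains its global minimum, and that every minimizer lies in the ball. Consequently,
$$
\|\hat\beta_t-\beta_t^0-\bar\xi_t\|\le r=\frac{2D}{\lambda}\epsilon^2,\qquad
\|\hat\beta_t-\beta_t^0\|\le K\epsilon+r\le2K\epsilon .
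$$
This closes the induction and proves (3.5). ∎

### S2. Proof of Theorem 1

**Proof of (3.1).** This follows from the first bound in (3.5), since $|\cdot|_\infty\le\|\cdot\|$.

For the remaining parts, apply Proposition 1 with $\kappa=4$.

**Proof of (3.2).** If $\mathbf X_t^*$ comes from the sample, label its patient as patient 1. Put $G=(n-1)^{-1/2}\sum_{i=2}^n\xi_{ti}$. Whether the patient is new or not, $G$ is independent of $\mathbf X_t^*$, and $P(\mathcal E_n^c\mid\mathbf X_t^*)\le Cn^{-4}$. Boundedness of the $\xi_{ti}$ gives $\|\sqrt n\,\bar\xi_t-G\|=O(n^{-1/2})$. So (3.5) yields
$$
\|\sqrt n(\hat\beta_t-\beta_t^0)-G\|=O(\log n/\sqrt n)\qquad\text{on }\mathcal E_n .
\tag{S.5}
$$

Let $U=-\mathbf X_t^{*\top}G/W_t$. The ratio $\|\mathbf X_t^*\|/W_t$ is bounded because $\mathbf\Sigma_t$ is positive definite. Hence $|\Delta_t-U|\le\delta$ on $\mathcal E_n$, for a nonrandom $\delta=O(\log n/\sqrt n)$. For either choice of sign,
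$$
P(\pm U>x+\delta\mid\mathbf X_t^*)-Cn^{-4}\le P(\pm\Delta_t>x\mid\mathbf X_t^*)\le P(\pm U>x-\delta\mid\mathbf X_t^*)+Cn^{-4}.
$$
Given $\mathbf X_t^*$, the variable $U$ is a normalized sum of $n-1$ i.i.d. terms with mean zero, variance one and a bound not depending on $\mathbf X_t^*$. By the Berry–Esseen inequality and the Lipschitz continuity of $\Phi$, both outer expressions equal $\Phi(-x)+O(\log n/\sqrt n)$, uniformly in $x$ and $\mathbf X_t^*$. This proves the first line of (3.2). Adding the two tails proves the second.

**Proof of (3.3).** If the two products differ on $\mathcal E_n$, then (S.1) and (3.5) give $|Y_{ji}|\le BC\epsilon_n$ for some $j\ge t$. By (A3), the expectation is at most
$$
P(\mathcal E_n^c)+\sum_{j=t}^TP(|Y_j|\le BC\epsilon_n)=O(n^{-4})+o(\epsilon_n^2)=o(\log n/n).
$$

**Proof of (3.4).** By (3.5), $\sqrt n\,\mathbf I_t(\hat\beta_t-\beta_t^0)=n^{-1/2}\sum_i\mathbf I_t\xi_{ti}+o_p(1)$. The summands are i.i.d. with mean zero and covariance $\mathbf\Gamma_t$, so the central limit theorem applies. ∎

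### S3. Proof of Theorem 2

Let $\bar V_t=n^{-1}\sum_iw_{ti}\mathbb 1\{A_{ti}=d_t^*(\mathbf S_{ti})\}$. Since $\omega_t\le B$, (3.3) gives $\mathbb E|\hat V_t-\bar V_t|=o(\log n/n)$. Thus $\sqrt n(\hat V_t-\bar V_t)=o_p(1)$, and the central limit theorem for the i.i.d. average $\bar V_t$ completes the proof. ∎

### S4. Details for Remark 2

Nothing in this section is used in the proofs above.

**The printed form of (3.2) cannot hold.** Fix the covariates of a new patient, and replace $W_t$ by any sequence $W_{t,n}\in[0,\infty]$. Along a subsequence, $W_{t,n}/W_t\to c\in[0,\infty]$. By (3.4), the two-sided probability tends to $2\Phi(-cx)$ along that subsequence. The printed formula would force $2\Phi(-cx)=\Phi(-x)$ for all $x>1$. If $c\le1$, the left side is always larger. If $c>1$, it is smaller for large $x$.

**The finite-sample variance.** With positive probability, $A_{Ti}=1$ for every $i$. Then $\hat L_T$ is positive and tends to zero as the intercept grows, so it has no minimizer. A finite-sample variance therefore requires a convention. Put
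$$
\tilde\beta_t=\hat\beta_t\mathbb 1\{\|\hat\beta_t\|\le n\},\qquad
\tilde W_t^2=n\operatorname{Var}(\mathbf X_t^{*\top}\tilde\beta_t\mid\mathbf X_t^*).
$$
For large $n$ we have $\tilde\beta_t=\hat\beta_t$ on $\mathcal E_n$, while $\|\sqrt n(\tilde\beta_t-\beta_t^0)-G\|=O(n^{3/2})$ always. By (S.5),
$$
\mathbb E\big\{\|\sqrt n(\tilde\beta_t-\beta_t^0)-G\|^2\mid\mathbf X_t^*\big\}=O(\log^2n/n)+O(n^3\cdot n^{-4})=O(\log^2n/n).
$$
The conditional standard deviation of $\mathbf X_t^{*\top}G$ is exactly $W_t$. The triangle inequality in $L^2$ therefore gives $\tilde W_t/W_t=1+O(\log n/\sqrt n)$. Now apply (3.2) at the threshold $x\tilde W_t/W_t$. Since $\sup_x|\Phi(-cx)-\Phi(-x)|=O(|c-1|)$ as $c\to1$, both lines of (3.2) hold with $\tilde W_t$ in place of $W_t$. ∎
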